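\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Quantum Round Elimination via Self-Reduction:\\ Lower Bounds for Distributed Edge Coloring and Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Round elimination is the main tool for proving lower bounds in the LOCAL model, but it is unsound for quantum algorithms. We show that round elimination via self-reduction, introduced by Khoury and Schild [FOCS'25], does have a quantum counterpart. Our results hold in the quantum-LOCAL model with unbounded messages and shared randomness, but without pre-shared entanglement.

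We prove that edge coloring with $(1+\eps)\Delta$ colors takes $\Omega(\min\{\log(1/\eps),\log_\Delta n\})$ rounds. In particular, for a suitable $\Delta$, Vizing's $(\Delta+1)$-edge coloring takes $\Omega(\sqrt{\log n})$ rounds, even in trees. The bound in terms of $\eps$ also holds for $(1-\eps)$-approximate maximum matching in regular graphs, where it matches the classical upper bound once $\Delta\ge\poly(1/\eps)$ and $n$ is large. Maximal matching takes $\Omega(\min\{\log\Delta,\log_\Delta n\})$ rounds even in 2-colored regular graphs.

These bounds follow from one theorem about edge-labeling problems over a fixed alphabet. Suppose that at each vertex every label is determined by the others and all but $b$ labels are equal, and that no constant labeling is valid. Then every $r$-round quantum algorithm on the regular tree makes $(b+2)^{-O(r+1)}$ errors per vertex on average, whatever the degree and the number of qubits. The proof runs the computation backwards and shows, by an uncertainty relation, that the receiving side of an edge could have predicted its label without the last message.
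\end{abstract}

\section{Introduction}

In the LOCAL model~\cite{Linial}, the $n$ vertices of a graph of maximum degree $\Delta$ exchange unbounded messages in synchronous rounds. In the quantum-LOCAL model~\cite{GKM}, the messages may be quantum. A central question is which classical lower bounds survive this change.

Most of those lower bounds come from round elimination~\cite{Linial,Brandt}, and here the answer is not automatic. Balliu et al.~\cite{GHZ} constructed a problem that round elimination proves hard and that quantum algorithms solve in $O(1)$ rounds. Flin, Li and Suomela~\cite{FLS} then showed that even Linial's bound for coloring cycles fails. As a consequence, maximal matching takes $O(1)$ quantum rounds in graphs of constant degree.

Khoury and Schild~\cite{KS} introduced a different form of round elimination, called self-reduction. They proved that an $r$-round randomized algorithm on the $\Delta$-regular tree leaves a vertex unmatched with probability at least $C^{-r}$, where $C$ does not depend on $\Delta$. This gave an $\Omega(\min\{\log\Delta,\log_\Delta n\})$ bound for maximal matching. Balliu, Casagrande, d'Amore and Olivetti~\cite{BCDO} simplified the method and applied it to $b$-matching and edge coloring. Balliu, d'Amore and Olivetti~\cite{BDO} extended it to a whole class of problems.

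All three proofs condition on the view of a vertex, and a quantum vertex has no view. The best published quantum lower bound for maximal matching is $\Omega(\log\Delta/\log\log\Delta)$~\cite{KMW,LP}; see~\cite[Problem~2]{FLS}. It comes from the linear relaxation, so it says nothing about regular graphs, where the weights $1/\Delta$ form a perfect fractional matching. For edge coloring with more than $\Delta$ colors, we know of no published quantum lower bound that is polynomial in $\log n$.

\paragraph{Our Contribution:} We prove the self-reduction lower bounds for quantum algorithms. Say that an algorithm \emph{fails} on an $n$-vertex graph if, for some assignment of identifiers and port numbers, it succeeds with probability at most $2\exp(-n^{1/4}/2)$. A \emph{$b$-matching} is a set of edges with at most $b$ at each vertex.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\Delta\ge3$, $\eps\in(0,1)$ and $b,r\ge1$. Let $G$ be any $n$-vertex $\Delta$-regular graph of girth at least $2r+8$. Every $r$-round quantum-LOCAL algorithm without pre-shared entanglement fails on $G$ at finding
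\begin{enumerate}
\item[(a)] an edge coloring with at most $(1+\eps)\Delta$ colors, if $r\le c\min\{\log(1/\eps),\log_\Delta n\}$;
\item[(b)] a matching that covers $(1-\eps)n$ vertices, if $r\le c\min\{\log(1/\eps),\log_\Delta n\}$;
\item[(c)] a maximal $b$-matching, if $r\le c\min\{\log_{b+1}\Delta,\log_\Delta n\}$.
\end{enumerate}
Parts (a) and (c) also hold for some $n$-vertex tree of maximum degree $\Delta$. The algorithm may use shared randomness, and may be given a 2-coloring when the graph is bipartite.
\end{thm}

In these ranges, bipartite graphs $G$ of the required girth exist whenever $4$ divides $n$: take the double cover of a graph of Erd\H{o}s and Sachs~\cite{ES}.

Theorem~\ref{thm:main} follows from a general result, which we state in the terminology of~\cite{BDO}. Consider the infinite tree whose black vertices have degree $\Delta_1\ge 2$ and whose white vertices have degree $\Delta_2\ge2$. A \emph{problem} asks for a labeling of the edges by $[q]=\{1,\dots,q\}$. For each color it specifies a nonempty set of \emph{valid words}, closed under permuting positions, and the labels around each vertex should form a valid word. The problem is
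\begin{itemize}
\item \emph{2-separated} if no two valid words of the same color differ in exactly one position;
\item \emph{$b$-dominant} if each valid word is constant outside at most $b$ positions;
\item \emph{nontrivial} if no constant labeling is valid for both colors.
\end{itemize}
Perfect matching has all three properties, with $b=1$. For an algorithm $\mathcal A$, let $D_1$ and $D_2$ be the Hamming distances from the words at a black and at a white vertex to the nearest valid words. The error per edge is $\err(\mathcal A)=\E[D_1]/\Delta_1+\E[D_2]/\Delta_2$.

\begin{thm}\label{thm:general}
There is an absolute constant $C$ with the following property. Fix a nontrivial, 2-separated, $b$-dominant problem with $q$ labels. Let $\mathcal A$ be an $r$-round quantum-LOCAL algorithm without pre-shared entanglement in which the two endpoints of an edge always output the same label for it. With independent random identifiers and port numbers,
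\[
\err(\mathcal A)\ \ge\ \frac{(b+2)^{-Cq(r+2)}}{\max\{\Delta_1,\Delta_2\}}.
\]
\end{thm}

The condition on the endpoints can always be met with one more round.

\paragraph{Implications:}
\begin{enumerate}
\renewcommand{\labelenumi}{(I\arabic{enumi})}
\item For every constant $\gamma\in(0,1]$, edge coloring with $\Delta+\Delta^{1-\gamma}$ colors takes $\Omega(\sqrt{\log n})$ quantum rounds when $\Delta=2^{\Theta(\sqrt{\log n})}$. This covers Vizing's theorem and equals the classical bound of~\cite{BCDO}.
\item In regular graphs with $\Delta\ge\poly(1/\eps)$ and $n\ge\Delta^{\log(1/\eps)}$, the quantum complexity of $(1-\eps)$-approximate maximum matching is $\Theta(\log(1/\eps))$. The upper bound is classical~\cite{KPSW}, so quantum messages save at most a constant factor.
\item Maximal matching in 2-colored regular graphs takes $\Omega(\log\Delta)$ quantum rounds for all $\Delta\le2^{\sqrt{\log n}}$. In this range the classical $O(\log\Delta+\poly(\log\log n))$-round algorithm~\cite{BEPS} is optimal among quantum algorithms whenever its first term dominates.
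\item For a fixed alphabet, Theorem~\ref{thm:general} is a quantum counterpart of the lifting theorem of~\cite{BDO}. It also gives a new proof of the classical survival bound of~\cite{KS}.
\end{enumerate}

Our proof uses the fact that the network starts in a product state. We do not know whether Theorem~\ref{thm:general} holds with pre-shared entanglement, or for all non-signaling distributions.

\paragraph{Roadmap:} Section~\ref{sec:overview} explains the ideas and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} derives Theorem~\ref{thm:main} from Theorem~\ref{thm:general}, which is proved in Section~\ref{sec:general}.

\section{Technical Overview}\label{sec:overview}

\paragraph{Prior Techniques:} Most quantum lower bounds use only consequences of causality: outputs are unaffected by distant changes to the graph, and distant outputs are independent~\cite{GKM,LP,BG}. The form of round elimination that Fraigniaud, Magniez and Ziccardi~\cite{FMZ} developed for coloring rooted trees is also of this kind. Two recent bounds for coloring cycles use the structure of quantum mechanics itself. One is for algorithms that never err~\cite{Exact}, and the other is for a single round of one-way communication~\cite{GL}.

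Classical self-reduction builds a faster algorithm. A vertex fixes the randomness near it, averages over the rest, and outputs its likeliest answer. A quantum vertex has no such randomness to fix, and cannot keep copies of the messages it sends.

\paragraph{Our Technique:} We never build a faster algorithm. We keep the original computation, run it backwards, and maintain a weaker object that we call a \emph{witness}. We describe it for matching.

\subsection{Strategy: Two Measurements That Agree}

Deleting an edge splits the tree into two sides. A witness is a pair of measurements, one on each side, that say whether the edge is matched. They should nearly always agree. Moreover, if we make the measurement on the far side of each edge at a vertex, then nearly always exactly one edge should be matched. The measurements may act arbitrarily deep inside their sides, so a witness is not a distributed algorithm.

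At the end of the computation, the outputs are a witness. At the start the two sides are independent, and no good witness exists. A local operation can be undone at no cost, since it acts within one side. The difficulty is in undoing a message, because the measurement on the receiver's side may use it. We must replace that measurement by one that does not.

Backward induction over quantum messages was used by Lo and Chau~\cite{LC} and by Ambainis~\cite{Ambainis} for two-party coin flipping. Here a vertex receives $\Delta$ messages at once, and we need to undo all of them while losing only a constant factor.

\subsection{Warmup: Losing a Factor of $\Delta$}

The receiver's side contains all the other branches at the receiver. So it can declare the edge matched exactly when no other edge is. If the witness has no error, this rule is perfect. But at an unmatched vertex the rule is wrong on all $\Delta$ edges, so an error of $\eps$ becomes $\Delta\eps$. This gives at best a survival probability of $\Delta^{-O(r)}$, which is too weak for maximal matching and for $\Delta+1$ colors.

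\subsection{Refinement: An Uncertainty Relation}

A better rule may have to measure in another basis. Model each branch by a qubit, let $|e_i\rangle$ be the basis state in which only qubit $i$ is $1$, and consider
\[
\sqrt{\eps}\,|0\cdots0\rangle+\sqrt{(1-\eps)/\Delta}\,\sum_i|e_i\rangle .
\]
To predict qubit $i$, test whether the other qubits are in the state that they have when qubit $i$ is $0$. This errs with probability at most $2\eps/\Delta$. The total error over all $i$ is therefore $O(\eps)$.

Lemma~\ref{lem:mirror} shows that such rules exist for every pure state. If the bit of branch $i$ cannot be predicted from outside the branch, then some operator $Y_i$ that flips this bit has large expectation. The sum $Y=\sum_iY_i$ changes the number of matched edges, and this number is almost deterministic. So $Y$ can have large expectation only if it has large fluctuations. The key point is that, when few edges are matched, the second moments of the $Y_i$ add up to within a constant factor, however entangled the branches are (Proposition~\ref{prop:flips}).

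One problem remains. The new measurement need not commute with the old one, so a union bound does not show that the constraint at the \emph{sender} still holds. The same second-moment estimate shows that it does (Lemma~\ref{lem:transfer}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithms}

In an $r$-round quantum-LOCAL algorithm, each vertex holds finite-dimensional registers of unrestricted size, and the network starts in a product state. A vertex performs $r+1$ arbitrary quantum operations. Between consecutive operations it sends a register to each neighbor, addressing its edges by port numbers. The last operation produces a classical output for each incident edge. The operations may depend on $n$, on $\Delta$, on a shared random string, and on the degree, identifier and color (if any) of the vertex. Identifiers are distinct elements of $[n^2]$; a larger range only makes the task harder. Logarithms are in base $2$.

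In the \emph{random execution} of an algorithm, we fix the shared string arbitrarily, and each vertex draws its identifier and port numbering uniformly and independently. Identifiers may now repeat. With $n$ held fixed as a parameter, the random execution is defined on any graph, including an infinite tree. Theorem~\ref{thm:general} refers to this execution. We use the standard light-cone property (see, e.g.,~\cite[Proposition~6]{FMZ}).

\begin{fact}\label{fact:local}
In the random execution of an $r$-round algorithm, the joint law of the outputs of a set of vertices is determined by its $r$-neighborhood, including the degrees and colors there. Sets with disjoint $r$-neighborhoods have independent outputs.
\end{fact}

\subsection{Measurements}

A \emph{measurement} is a family $P=(P^\ell)_{\ell\in[q]}$ of orthogonal projectors that sum to the identity. For a unit vector $\Psi$, write $\ip{X}=\ip{\Psi,X\Psi}$ and
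\[
d(P,Q)=\sum_\ell\ip{(P^\ell-Q^\ell)^2}=\sum_\ell\|(P^\ell-Q^\ell)\Psi\|^2 .
\]
We have $d(P,R)\le2d(P,Q)+2d(Q,R)$. If $P$ and $Q$ act on different systems, then $d(P,Q)$ is twice the probability that their outcomes differ.

Let $P_1,\dots,P_\Delta$ be measurements on different systems $S_1,\dots,S_\Delta$. Together they produce a word in $[q]^\Delta$. Given a set of valid words, $\D(P)$ is the operator that multiplies the eigenspace of each word by its Hamming distance to that set.

\begin{fact}\label{fact:pinch}
Let $F$ be the projector onto the eigenspaces of some set of words, and let $X$ act on $S_i$. Then $\|XF\Psi\|^2\le q\sum_m\|XP_i^m\Psi\|^2$.
\end{fact}

\begin{proof}
Write $F=\sum_mF^mP_i^m$, where each $F^m$ is a projector on the other systems. Then $XF\Psi=\sum_mF^mXP_i^m\Psi$, and we apply Cauchy--Schwarz.
\end{proof}

\subsection{Other Results}

\begin{fact}[Janson~\cite{Janson}]\label{fact:janson}
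Let $U$ be a sum of $n$ random variables in $[0,1]$ that have a dependency graph of chromatic number $\chi$. Then $\Pr[U\le\E U-\lambda]\le\exp(-2\lambda^2/(n\chi))$ for all $\lambda>0$.
\end{fact}

\begin{fact}\label{fact:expander}
For all $\Delta\ge3$ and $g$ there is a bipartite $\Delta$-regular graph of girth at least $g$, with $m$ vertices on each side for some $m$, such that for every $s$, any two $s$-element sets on opposite sides are joined by at least $\Delta s^2/m-2s\sqrt\Delta$ edges.
\end{fact}

\begin{proof}
As $m\to\infty$, a random $\Delta$-regular graph on $m$ vertices has girth at least $g$ with probability bounded away from zero~\cite{Bollobas}. With probability tending to one, its nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$~\cite{Friedman}. Take the bipartite double cover and apply the expander mixing lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

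In this section we assume Theorem~\ref{thm:general}. The reductions follow the classical ones in~\cite{KS,BCDO,BDO}. Suppose that each vertex marks some of its edges. Let $M$ consist of the edges that are marked by both endpoints and whose endpoints each marked at most $b$ edges. Then $M$ is always a $b$-matching, and it equals the algorithm's output whenever that output is a $b$-matching.

\begin{prop}[Vertex survival]\label{prop:survival}
There is an absolute constant $C_1$ with the following property. Let $1\le b<\Delta$ and $r\ge1$. In the random execution of any $r$-round algorithm on the $\Delta$-regular tree, every vertex $v$ satisfies
\[
\E[\,b-\deg_M(v)\,]\ \ge\ \rho:=(b+1)^{-C_1r}.
\]
\end{prop}

\begin{proof}
After $r+1$ rounds, both endpoints of an edge know whether it is in $M$. The problem of selecting exactly $b$ edges at each vertex has two labels and is nontrivial, 2-separated and $b$-dominant. The distance from the word at $v$ to a valid word is $b-\deg_M(v)$. All edges are equally likely to be in $M$, so this distance has the same expectation for both colors. By Theorem~\ref{thm:general}, the expectation is at least $\frac12(b+2)^{-2C(r+3)}$.
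\end{proof}

\subsection{From Local Failure to Global Failure}\label{sec:global}

It suffices to show that the random execution succeeds with probability at most $\exp(-n^{1/4}/2)$ for every shared string. Indeed, the identifiers are distinct with probability at least $1/2$. We may condition on this event, average over the shared string, and then fix the worst identifiers and ports.

Let $R=r+3$. Since $1\le r\le c\log_\Delta n$, we have $\Delta^{2R+1}\le\sqrt n$ for small $c$. Every $R$-ball of $G$ is isomorphic to the $R$-ball of the $\Delta$-regular tree, and we can greedily choose $\lceil\sqrt n\rceil$ disjoint ones. There is also an $n$-vertex tree of maximum degree $\Delta$ with this many such balls. To build it, join disjoint balls in a chain by edges between leaves, and attach the remaining vertices as a path at another leaf.

By Fact~\ref{fact:local}, for parts (a) and (c) it is now enough to find, on the infinite tree, a failure event of probability at least $n^{-1/4}/2$ that is determined by the outputs within distance $2$ of one vertex.

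\subsection{Edge Coloring and Approximate Matching}

Here $b=1$, so every vertex of the tree is left uncovered by $M$ with probability at least $\rho=2^{-C_1r}$. For small $c$, the assumptions on $r$ give $\rho\ge n^{-1/8}$, $\eps\le1/4$, and $\rho\ge\sqrt\eps\ge2\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that the palette has $k=\lfloor(1+\eps)\Delta\rfloor$ colors. For each color $j$, let the vertices mark the edges that they color $j$, and let $M_j$ be the resulting matching. On the tree, the expected number of $j$ for which $M_j$ misses $v$ is at least $k\rho$.

Suppose that $v$ and each of its neighbors use distinct colors on their edges, and that they agree on the edges at $v$. Then this number is $k-\Delta\le\eps k$. In any case it is at most $k$. So the coloring is wrong near $v$ with probability at least $\rho-\eps\ge\rho/2$, which is enough by Section~\ref{sec:global}.
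\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $U$ count the vertices of $G$ that $M$ leaves uncovered. By Fact~\ref{fact:local}, $\E U\ge\rho n$, and joining vertices at distance at most $2R$ gives a dependency graph with $\chi\le\sqrt n$. By Fact~\ref{fact:janson},
\[
\Pr[U\le\eps n]\le\Pr[U\le\E U-\rho n/2]\le\exp(-\rho^2\sqrt n/2)\le\exp(-n^{1/4}/2).\qedhere
\]
\end{proof}

\subsection{Maximal $b$-Matching}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For small $c$, the assumption $1\le r\le c\log_{b+1}\Delta$ gives $b\le\sqrt\Delta$, $\rho/b\ge\Delta^{-1/8}$ and $\Delta\ge6^4$. Call an edge \emph{addable} if it is not in $M$ and both its endpoints have $M$-degree less than $b$. If some edge is addable, then the output is not a maximal $b$-matching.

To bound the probability that an edge of the tree is addable, consider the random execution on the graph of Fact~\ref{fact:expander} with $g=2R+2$. On each side, the numbers $b-\deg_M(v)$ sum to $bm-|M|$. So each side has at least $s=\lceil(bm-|M|)/b\rceil$ vertices of $M$-degree less than $b$, and $\E[s/m]\ge\rho/b$ by Proposition~\ref{prop:survival}. Choose $s$ such vertices on each side. At most $bs$ of the edges between them are in $M$. Thus the fraction of all $\Delta m$ edges that are addable is at least
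\[
\frac{\Delta s^2/m-2s\sqrt\Delta-bs}{\Delta m}\ \ge\ \Big(\frac sm\Big)^2-\frac3{\sqrt\Delta}.
\]
By convexity, its expectation is at least $\Delta^{-1/4}-3\Delta^{-1/2}\ge\Delta^{-1/4}/2$. By Fact~\ref{fact:local}, this expectation is the probability that a given edge of the tree is addable. Since $\Delta\le n$, Section~\ref{sec:global} applies.
\end{proof}

\section{Quantum Self-Reduction (Proof of Theorem~\ref{thm:general})}\label{sec:general}

Fix a problem as in Theorem~\ref{thm:general}, and let $\T$ be its tree. Note that $q\ge2$, since the problem is nontrivial. All automorphisms of $\T$ below preserve colors.

\subsection{Tree Circuits}

Each vertex $v$ has \emph{private} registers: a memory $M_v$, and a register $H_{v,e}$ for each edge $e$ at $v$. Each edge $e$ has a register $E_e$. A \emph{tree circuit} starts with every register in the state $|0\rangle$. Black vertices are \emph{active} at odd times and white vertices at even times. In step $s=1,\dots,t$, every active vertex applies a unitary gate to its private registers and the registers of its edges. All gates of one step are equal, and they commute with permutations of the pairs $(H_{v,e},E_e)$. At the end, $v$ obtains its output for $e$ by measuring $H_{v,e}$.

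\begin{prop}\label{prop:normal}
The random execution of an $r$-round algorithm on $\T$ is simulated by a tree circuit with $t=r+2$ steps.
\end{prop}

\begin{proof}
Make all operations unitary, keeping the ancillas in $M_v$. In its first step, $v$ prepares a uniform superposition of identifiers in $M_v$ and a uniform superposition of port numberings, storing the number of $e$ in $H_{v,e}$. This state and $|0\rangle$ are both invariant under permuting the edges, so a rotation in their span is an invariant gate that prepares it. From then on these values serve only as controls, so they behave like classical random choices.

The register $E_e$ has a slot for each round and direction. The $j$th operation of $v$ reads the slots of round $j-1$ and writes those of round $j$. The last operation writes the outputs to the registers $H_{v,e}$. Edges are addressed under the control of the stored port numbers, which makes each gate invariant. In step $s$, the active vertices perform operations $s-1$ and $s$, if these exist. The messages they need were written by step $s-1$.
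\end{proof}

An operator is \emph{local} if it acts on finitely many registers. Fix a vertex $a$. Let $U_{s,L}$ be the ordered product of the gates that are applied in a step $j\le s$ at distance at most $L+s-j$ from $a$. Any earlier gate that shares a register with one of these gates is again one of them. Hence, for $L'>L$,
\begin{equation}\label{eq:prefix}
U_{s,L'}=R\,U_{s,L},\qquad\text{where $R$ is the ordered product of the additional gates.}
\end{equation}
The expectation of a local operator $X$ at time $s$ is $\ip{X}_s=\langle0|U_{s,L}^\dagger XU_{s,L}|0\rangle$. By~\eqref{eq:prefix}, we may use any $L$ for which $U_{s,L}$ contains all gates of steps $1,\dots,s$ that touch the registers of $X$. Automorphisms of $\T$ permute the registers and preserve $\ip{\cdot}_s$.

\subsection{Witnesses}

For an edge $e$ at a vertex $u$, consider the component of $u$ in $\T-e$. Let $\side(u,e)$ consist of the private registers of its vertices and the registers of its edges. The register $E_e$ belongs to neither side.

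\begin{defn}[Witness]
Fix an edge $e=\{a,p\}$, where $a$ is active at time $s$. A \emph{witness at time $s$} is a pair of local measurements: $P$ on $\side(p,e)$, and $Q$ on $\side(a,e)\cup\{E_e\}$.

For each edge $f$, choose an automorphism that takes $e$ to $f$, and let $P_f,Q_f$ be the images of $P,Q$. The measurements $P_f$ for $f\ni a$ act on disjoint registers and produce a word. Let $\alpha$ be its expected distance to the valid words at $a$, divided by $\deg a$. Define $\beta$ in the same way at $p$, using the $Q_f$ for $f\ni p$. The \emph{error} of the witness is $\alpha+\beta+d(P,Q)$, with all expectations taken at time $s$.
\end{defn}

The error does not depend on the chosen automorphisms. Two choices for the edges at a vertex differ by automorphisms of the separate branches at that vertex, and these combine into one automorphism of $\T$.

\begin{lem}[Round elimination]\label{lem:elim}
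If there is a witness of error $\eta$ at time $s\ge1$, then there is a witness of error at most $K\eta$ at time $s-1$, where $K=(b+2)^{O(q)}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:general} given Lemma~\ref{lem:elim}]
At time $t=r+2$, let $P$ and $Q$ read the outputs in $H_{p,e}$ and $H_{a,e}$. They always agree, so this witness has error $\err(\mathcal A)$. Hence some witness at time $0$ has error at most $K^{r+2}\err(\mathcal A)$. It remains to show that every witness $(P,Q)$ at time $0$ has error at least $1/\max\{\Delta_1,\Delta_2\}$.

At time $0$ the outcomes of $P$ and $Q$ are independent. They differ with probability $d/2$, where $d=d(P,Q)$. Let $\ell$ be the likeliest outcome of $P$. By independence, the probability of agreement is at most $\Pr[P=\ell]$. So $\Pr[P\ne\ell]\le d/2$ and $\Pr[Q\ne\ell]\le d$.

Since the problem is nontrivial, the constant word $\ell\cdots\ell$ is invalid at some $v\in\{a,p\}$. The witness produces this word at $v$ with probability at least $1-d\deg v$. Therefore $\alpha+\beta\ge1/\deg v-d$, as required.
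\end{proof}

\subsection{Eliminating One Step (Proof of Lemma~\ref{lem:elim})}

We need two lemmas about a single vertex. In both, $\Psi$ is a unit vector in a finite-dimensional space $S_0\otimes S_1\otimes\dots\otimes S_\Delta$, and $P_i$ is a measurement on $S_i$ for each $i\in[\Delta]$. The valid words form a nonempty, permutation-closed, 2-separated, $b$-dominant subset of $[q]^\Delta$.

\begin{lem}[Prediction]\label{lem:mirror}
There are measurements $Q_i$, where $Q_i$ acts on the systems other than $S_i$, such that
\[
\sum_id(P_i,Q_i)\le K_1\ip{\D(P)},\qquad K_1=1280\,q^7(b+1).
\]
\end{lem}

\begin{lem}[Replacement]\label{lem:transfer}
For any measurements $P_i'$ on $S_i$,
\[
\ip{\D(P')}\le K_2\Big(\ip{\D(P)}+\sum_id(P_i,P_i')\Big),\qquad K_2=(b+2)^{O(q)}.
\]
\end{lem}

Lemma~\ref{lem:transfer} also holds for mixed states, since $S_0$ can hold a purification. Lemma~\ref{lem:mirror} needs purity. We prove the lemmas in Sections~\ref{sec:mirror} and~\ref{sec:transfer}.

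\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $(P,Q)$ be a witness at time $s$ with error $\eta=\alpha+\beta+d(P,Q)$.

\medskip\noindent\textbf{Undoing the gates:} Each gate of step $s$ acts either inside $\side(p,e)$ or inside $\side(a,e)\cup\{E_e\}$. Replace each projector $X$ of the witness by $V^\dagger XV$, where $V$ is the layer of these gates; only finitely many of them matter. The new measurements are local and stay on their sides, and the replacement commutes with automorphisms. So $\alpha$, $\beta$ and $d(P,Q)$ keep their values if we now take expectations at time $s-1$. We keep the names $P$ and $Q$.

\medskip\noindent\textbf{Dispensing with the message:} Let $f_i=\{a,p_i\}$ be the edges at $a$. Let $S_0$ be the private registers of $a$, and let $S_i=\side(p_i,f_i)\cup\{E_{f_i}\}$. These sets partition the registers, and only the gates at $a$ touch more than one of them.

Choose $L$ so that $U_{s-1,L}$, centered at $a$, contains all gates of steps $1,\dots,s-1$ that touch the registers of the $P_{f_i}$. Let $\Psi=U_{s-1,L}|0\rangle$, regarded as a vector on the finitely many registers used by $U_{s-1,L}$ or by the $P_{f_i}$. In this pure state the $P_{f_i}$ have the same joint law as at time $s-1$. By Lemma~\ref{lem:mirror} and averaging, there are an index $i$ and a measurement $Q^\circ$ outside $S_i$ such that $d(P_{f_i},Q^\circ)\le K_1\alpha$ in the state $\Psi$.

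Now write $U_{s-1,L'}=R\,U_{s-1,L}$ as in~\eqref{eq:prefix}, and consider the measurement $RQ^\circ R^\dagger$. There are only $s-1$ layers, so it does not depend on $L'$ once $L'$ is large. Every gate of $R$ acts inside a single $S_j$, so this measurement still avoids $S_i$. That is, it acts on $\side(a,f_i)$. Also, $R$ commutes with $P_{f_i}$. Therefore the distance between $P_{f_i}$ and $RQ^\circ R^\dagger$ at time $s-1$ equals the distance between $P_{f_i}$ and $Q^\circ$ in $\Psi$. Applying the inverse of the automorphism chosen for $f_i$, we obtain a local measurement $Q'$ on $\side(a,e)$ with
\[
d(P,Q')\le K_1\alpha\qquad\text{at time }s-1.
\]

\medskip\noindent\textbf{The constraint at the sender:} Let $\beta'$ be defined like $\beta$, with $Q'$ in place of $Q$. Apply Lemma~\ref{lem:transfer} to the measurements $Q_f$ and $Q'_f$ for $f\ni p$, and divide by $\deg p$. This gives
\[
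\beta'\le K_2\big(\beta+d(Q,Q')\big)\le K_2\big(\beta+2d(P,Q)+2K_1\alpha\big).
\]

At time $s-1$ the active endpoint of $e$ is $p$. Since $Q'$ acts on $\side(a,e)$ and $P$ acts on $\side(p,e)$, the pair $(Q',P)$ is a witness at that time. Its error is $\beta'+\alpha+d(P,Q')\le(b+2)^{O(q)}\eta$.
\end{proof}

\subsection{Sums of Flips}

A \emph{flip} for a projector $P$ is a Hermitian operator $Y$ with $PYP=(1-P)Y(1-P)=0$. In that case $Y^2$ commutes with $P$. The next estimate is what makes both lemmas independent of the degree. Cauchy--Schwarz alone would give a factor of $\Delta$ in part (a).

\begin{prop}\label{prop:flips}
For $i\in[\Delta]$, let $P_i$ be a projector on $S_i$ and let $Y_i$ be a flip for $P_i$ on $S_i$. Put $N=\sum_iP_i$, $Y=\sum_iY_i$ and $\kappa(k)=\min\{k,\Delta-k\}$.
\begin{enumerate}
\item[(a)] If $N\phi=k\phi$, then $\|Y\phi\|^2\le(2\kappa(k)+1)\sum_i\|Y_i\phi\|^2$.
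\item[(b)] For all vectors $\chi$ and $\phi$, we have $|\ip{\chi,Y\phi}|^2\le\ip{\chi,(4\kappa(N)+6)\chi}\sum_i\|Y_i\phi\|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $A_i=P_iY_i(1-P_i)$ and $A=\sum_iA_i$. Then $Y_i=A_i+A_i^\dagger$ and $\|Y_i\phi\|^2=\|A_i\phi\|^2+\|A_i^\dagger\phi\|^2$. The operator $A$ raises $N$ by one, and $A^\dagger$ lowers it by one. For a unit vector $\chi$ with $N\chi=(k+1)\chi$ we have $\sum_i\|P_i\chi\|^2=k+1$ and $|\ip{\chi,A\phi}|\le\sum_i\|P_i\chi\|\,\|A_i\phi\|$. Hence
\[
\|A\phi\|^2\le(k+1)\sum_i\|A_i\phi\|^2 .
\]
Operators on different systems commute, so $AA^\dagger-A^\dagger A=\sum_i(A_iA_i^\dagger-A_i^\dagger A_i)$. It follows that
\[
\|Y\phi\|^2=\|A\phi\|^2+\|A^\dagger\phi\|^2
=2\|A\phi\|^2+\sum_i\big(\|A_i^\dagger\phi\|^2-\|A_i\phi\|^2\big)
\le(2k+1)\sum_i\|Y_i\phi\|^2 .
\]
Replacing every $P_i$ by $1-P_i$ gives the same bound with $\Delta-k$ in place of $k$.

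(b) Let $\chi_k$ and $\phi_k$ be the components with $N=k$. By (a),
\[
|\ip{\chi,Y\phi}|\le\sum_k\|\chi_{k-1}+\chi_{k+1}\|\,\Big((2\kappa(k)+1)\sum_i\|Y_i\phi_k\|^2\Big)^{1/2}.
\]
Since $Y_i^2$ commutes with $N$, we have $\sum_k\|Y_i\phi_k\|^2=\|Y_i\phi\|^2$. Now apply Cauchy--Schwarz and use $\kappa(k\pm1)\le\kappa(k)+1$.
\end{proof}

\subsection{Prediction (Proof of Lemma~\ref{lem:mirror})}\label{sec:mirror}

We first show that a bit can be predicted from outside its system unless some flip has large expectation. The projector $Q$ below is Helstrom's measurement~\cite{Helstrom}, and $\Gamma$ is the operator that Fuchs and Caves~\cite{FC} used to characterize fidelity.

\begin{prop}\label{prop:bit}
Let $\Psi\in S\otimes S'$ be a unit vector and let $P$ be a projector on $S$. There are a projector $Q$ on $S'$ and a flip $Y$ for $P$ on $S$ such that $\|Y\|\le1$ and
\[
\|(P-Q)\Psi\|^2+\tfrac12\|Y\Psi\|^2\le\ip{Y}.
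\]
\end{prop}

\begin{proof}
Let $\sigma$ be the reduced state on $S$. Put $U=1-2P$ and $J=\sigma^{1/2}U\sigma^{1/2}$. By the Schmidt decomposition, the Hermitian operator $\tr_S(U|\Psi\rangle\langle\Psi|)$ on $S'$ has the same nonzero eigenvalues as $J$. Let $Q$ project onto its negative eigenspaces. Then $\ip{U(1-2Q)}=\tr|J|$. Since $2(P-Q)^2=1-U(1-2Q)$, we get
\[
2\|(P-Q)\Psi\|^2=1-\tr|J|.
\]
So it suffices to find a flip $Y$ with $\|Y\|\le1$ and
\begin{equation}\label{eq:fid}
1-\tr|J|\le\tr\big(\sigma(2Y-Y^2)\big).
\end{equation}
Both sides are continuous in $\sigma$ and $Y$, and the flips of norm at most $1$ form a compact set. We may therefore assume that $\sigma$ is invertible.

Let $\Gamma=\sigma^{-1/2}|J|\sigma^{-1/2}$. This operator is positive definite, and $\tr(\sigma\Gamma)=\tr|J|$. Since $U=U^{-1}=\sigma^{1/2}J^{-1}\sigma^{1/2}$, we have $\Gamma U=\sigma^{-1/2}|J|J^{-1}\sigma^{1/2}$, whose square is the identity. Thus $U\Gamma U=\Gamma^{-1}$.

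Put $Y=(1-\Gamma)(1+\Gamma)^{-1}$. Its spectrum lies in $(-1,1)$, and $UYU=-Y$, so $Y$ is a flip. For $|y|<1$ we have $2y/(1+y)\le2y-y^2$. Hence
\[
1-\Gamma=2Y(1+Y)^{-1}\le2Y-Y^2,
\]
and taking the expectation in $\sigma$ gives~\eqref{eq:fid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Write $\delta=\ip{\D(P)}$. Apply Proposition~\ref{prop:bit} to each projector $P_i^\ell$, with $S=S_i$. We obtain projectors $\hat Q_i^\ell$ outside $S_i$ and flips $Y_i^\ell$ on $S_i$. Let
\[
x_i^\ell=\|(P_i^\ell-\hat Q_i^\ell)\Psi\|^2,\qquad
\Lambda=\sum_{i,\ell}\big(x_i^\ell+\|Y_i^\ell\Psi\|^2\big),\qquad
Y^\ell=\sum_iY_i^\ell .
\]
Summing the inequalities of the proposition gives
\begin{equation}\label{eq:lambda}
\Lambda/2\le\sum_\ell\ip{Y^\ell}.
\end{equation}

\noindent\textbf{Bounding $\ip{Y^\ell}$:} Write $\Psi=\Psi_{\rm val}+\Psi_{\rm inv}$, according to whether the word is valid or invalid. The operator $Y_i^\ell$ only connects words that differ exactly in position $i$. By 2-separation, $\ip{\Psi_{\rm val},Y^\ell\Psi_{\rm val}}=0$. So
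\begin{equation}\label{eq:split}
\ip{Y^\ell}\le|\ip{\Psi_{\rm inv},Y^\ell\Psi}|+|\ip{\Psi_{\rm inv},Y^\ell\Psi_{\rm val}}|.
\end{equation}
Let $N=\sum_iP_i^\ell$. By $b$-dominance, $\kappa(N)\le b$ on valid words, so $\kappa(N)\le b+\D(P)$ in general. On invalid words $\D(P)\ge1$. Therefore
\[
\ip{\Psi_{\rm inv},(4\kappa(N)+6)\Psi_{\rm inv}}\le10(b+1)\delta .
\]
Next, $\hat Q_i^m$ commutes with $Y_i^\ell$, and $\|Y_i^\ell\|\le1$. So $\|Y_i^\ell P_i^m\Psi\|\le\|Y_i^\ell\Psi\|+\sqrt{x_i^m}$, and Fact~\ref{fact:pinch} gives
\[
\sum_i\|Y_i^\ell\Psi_{\rm val}\|^2\le2q\sum_{i,m}\big(\|Y_i^\ell\Psi\|^2+x_i^m\big)\le2q^2\Lambda .
\]
Apply Proposition~\ref{prop:flips}(b) to both terms of~\eqref{eq:split}. Since $q\ge2$, we get
\[
\ip{Y^\ell}\le(1+\sqrt2\,q)\sqrt{10(b+1)\delta\Lambda}\le2q\sqrt{10(b+1)\delta\Lambda}.
\]
Together with~\eqref{eq:lambda}, this yields $\Lambda\le160\,q^4(b+1)\delta$.

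\medskip\noindent\textbf{Assembling the measurements:} For a fixed $i$, the projectors $\hat Q_i^\ell$ need not be orthogonal. Let $Q_i$ measure the Hermitian operator $\hat L_i=\sum_\ell\ell\,\hat Q_i^\ell$ and round the result to the nearest element of $[q]$. The operator $\hat L_i$ commutes with $L_i=\sum_\ell\ell P_i^\ell$. The outcomes of $P_i$ and $Q_i$ can differ only if the values of $L_i$ and $\hat L_i$ differ by at least $1/2$. By Markov's inequality and Cauchy--Schwarz,
\[
d(P_i,Q_i)\le8\|(L_i-\hat L_i)\Psi\|^2\le8q^3\sum_\ell x_i^\ell .
\]
The sum over $i$ is at most $8q^3\Lambda\le K_1\delta$.
\end{proof}

\subsection{Replacement (Proof of Lemma~\ref{lem:transfer})}\label{sec:transfer}

We again begin with a single label.

\begin{prop}\label{prop:count}
Let $P_i$ and $P_i'$ be projectors on $S_i$. Put $N=\sum_iP_i$, $N'=\sum_iP_i'$ and $W=\sum_i(P_i'-P_i)^2$. For every $k\in\{0,\dots,\Delta\}$ with $\kappa(k)\le b$, we have the operator inequality
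\[
|N'-k|\le6(b+1)\,|N-k|+4(b+1)\,W .
\]
\end{prop}

\begin{proof}
After complementing all the projectors if necessary, we may assume that $k\le b$. Let $X_i=P_i'-P_i$. Expanding the square shows that $X_i^2$ commutes with $P_i$ and $P_i'$, and that
\[
X_i=Y_i+Z_i,\qquad Y_i=P_iP_i'(1-P_i)+(1-P_i)P_i'P_i,\qquad Z_i=(1-2P_i)X_i^2 .
\]
Here $Y_i$ is a flip for $P_i$. Comparing the blocks that are diagonal with respect to $P_i$ gives $X_i^2=Y_i^2+Z_i^2\ge Y_i^2$.

The operator $W$ commutes with $N$ and $N'$. So it suffices to test the inequality on a vector $\phi$ with $W\phi=w\phi$. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the component with $N=k$. Both parts are in the same eigenspace of $W$.

Consider $\phi_0$. We have $(N'-k)\phi_0=\sum_iY_i\phi_0+\sum_iZ_i\phi_0$. The two sums are orthogonal, since the first changes $N$ and the second does not. All the $P_i$ and $X_i^2$ commute, so the second sum has norm at most $w\|\phi_0\|$. By Proposition~\ref{prop:flips}(a),
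\[
\|(N'-k)\phi_0\|^2\le y\|\phi_0\|^2,\qquad y=(2k+1)w+w^2 .
\]
The spectrum of $N'-k$ consists of integers, so $|N'-k|\le(N'-k)^2$. We use this bound when $w\le1$, and Cauchy--Schwarz when $w>1$, to get
\[
\ip{\phi_0,|N'-k|\phi_0}\le\min\{y,\sqrt y\}\,\|\phi_0\|^2\le2(b+1)w\|\phi_0\|^2 .
\]

Now consider $\phi_1$. We have $P_i'=(P_i+X_i)^2\le2P_i+2X_i^2$. Hence $|N'-k|\le N'+k\le2|N-k|+3k+2W$. Since $|N-k|\ge1$ on $\phi_1$,
\[
\ip{\phi_1,|N'-k|\phi_1}\le3(b+1)\ip{\phi,|N-k|\phi}+2w\|\phi_1\|^2 .
\]
Finally, $|N'-k|$ is positive semidefinite, so $\ip{\phi,|N'-k|\phi}$ is at most twice the sum of these two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The \emph{type} of a word is its vector of label counts. By $b$-dominance, the valid words have $h\le q(b+1)^{q-1}$ types. Let $N^\ell=\sum_iP_i^\ell$ and $N'^\ell=\sum_iP_i'^\ell$. Since the valid words are closed under permutations,
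\[
\D(P)=\min_\tau\tfrac12\sum_\ell|N^\ell-\tau_\ell|,
\]
where $\tau$ ranges over the valid types. The same formula holds for $P'$.

Assign each outcome word of $P_1,\dots,P_\Delta$ to a type that attains this minimum, and decompose $\Psi=\sum_\tau\Psi_\tau$ accordingly. Every valid type has $\kappa(\tau_\ell)\le b$ for all $\ell$. So Proposition~\ref{prop:count} gives
\begin{align*}
\ip{\Psi_\tau,\D(P')\Psi_\tau}&\le\tfrac12\sum_\ell\ip{\Psi_\tau,|N'^\ell-\tau_\ell|\Psi_\tau}\\
&\le6(b+1)\ip{\Psi_\tau,\D(P)\Psi_\tau}+2(b+1)\sum_{i,\ell}\|(P_i'^\ell-P_i^\ell)\Psi_\tau\|^2 .
\end{align*}
To bound the last sum, we use the identity
\[
(P_i'^\ell-P_i^\ell)P_i^m=(P_i'^\ell-\mathbf 1_{\ell=m})(P_i^m-P_i'^m).
\]
The first factor on the right has norm at most $1$. So Fact~\ref{fact:pinch} gives $\|(P_i'^\ell-P_i^\ell)\Psi_\tau\|^2\le q\,d(P_i,P_i')$. Since $\D(P')$ is positive semidefinite,
\[
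\ip{\D(P')}\le h\sum_\tau\ip{\Psi_\tau,\D(P')\Psi_\tau}
\le6(b+1)h\ip{\D(P)}+2(b+1)q^2h^2\sum_id(P_i,P_i').
\]
Both coefficients are $(b+2)^{O(q)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ambainis} A.~Ambainis. A new protocol and lower bounds for quantum coin flipping. \emph{J. Comput. Syst. Sci.}, 68(2), 2004.

\bibitem{GHZ} A.~Balliu et al. Distributed quantum advantage for local problems. In \emph{STOC}, 2025.

\bibitem{LP} A.~Balliu et al. New limits on distributed quantum advantage: Dequantizing linear programs. In \emph{DISC}, 2025.

\bibitem{BCDO} A.~Balliu, F.~Casagrande, F.~d'Amore, and D.~Olivetti. New hardness results for the LOCAL model via a simple self-reduction. arXiv:2510.19972, 2025.

\bibitem{BDO} A.~Balliu, F.~d'Amore, and D.~Olivetti. Distributed lower bounds via automatic self-reduction. arXiv:2609.34753, 2026.

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

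\bibitem{Bollobas} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.}, 1(4), 1980.

\bibitem{Brandt} S.~Brandt. An automatic speedup theorem for distributed problems. In \emph{PODC}, 2019.

\bibitem{BG} S.~Brandt and T.~G\"ottlicher. A post-quantum lower bound for the distributed Lov\'asz local lemma. In \emph{SODA}, 2026.

\bibitem{Exact} X.~Coiteux-Roy, M.~Flin, C.~de~Gois, M.-O.~Renou, J.~Suomela, and I.~Veeren. Distributed quantum algorithms cannot color cycles with probability 1. arXiv:2608.11720, 2026.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem{FLS} M.~Flin, L.~Li, and J.~Suomela. Quantum advantage for distributed symmetry breaking. arXiv:2609.26788, 2026.

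\bibitem{FMZ} P.~Fraigniaud, F.~Magniez, and I.~Ziccardi. No distributed quantum advantage for 3-coloring rooted trees and 2-coloring even cycles. arXiv:2607.04852, 2026.

\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{FC} C.~A.~Fuchs and C.~M.~Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.}, 3, 1995.

\bibitem{GKM} C.~Gavoille, A.~Kosowski, and M.~Markiewicz. What can be observed locally? In \emph{DISC}, 2009.

\bibitem{GL} T.~Gur and L.~Li. Impossibility of one-way one-round quantum 4-coloring via matrix-space stability. arXiv:2609.09091, 2026.

\bibitem{Helstrom} C.~W.~Helstrom. Quantum detection and estimation theory. \emph{J. Stat. Phys.}, 1, 1969.

\bibitem{Janson} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24(3), 2004.

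\bibitem{KPSW} S.~Khoury, M.~Purohit, A.~Schild, and J.~Wang. On the randomized locality of matching problems in regular graphs. arXiv:2510.19151, 2025.

\bibitem{KS} S.~Khoury and A.~Schild. Round elimination via self-reduction: Closing gaps for distributed maximal matching. In \emph{FOCS}, 2025.

\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{J. ACM}, 63(2), 2016.

\bibitem{Linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem{LC} H.-K.~Lo and H.~F.~Chau. Why quantum bit commitment and ideal quantum coin tossing are impossible. \emph{Physica D}, 120, 1998.

\end{thebibliography}
\end{document}
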